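\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Pareto Dominance in the Energy-Efficient Power and Rate Control Game: A Proof from One User's Best Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the equilibrium theorem of Meshkati, Poor, Schwartz and Balan for energy-efficient power and rate control under average-delay constraints in a matched-filter CDMA uplink. The theorem concerns the profile in which each user operates at the most energy-efficient signal-to-interference ratio, at the lowest rate that then meets its delay bound. If these rates fit in the bandwidth, the users' ``sizes'' sum to less than one, and the power limit is large, then this profile is a Nash equilibrium and Pareto-dominates the others. The original proof computes the powers and utilities at all the equilibria and compares the formulas. Here no other equilibrium is computed: dominance follows from one inequality for one user, by a scaling argument familiar from fixed-target power control. It is also shown that any power limit above the powers in the profile is large enough.
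\end{abstract}

\section{Introduction}

Battery-powered terminals that share a wireless channel must deliver their packets on time while spending little energy. A terminal can shorten its delay by transmitting faster, but it then needs more power to keep the same reliability, and the others receive this power as interference. If every terminal selects its own power and rate, there can be a continuum of equilibria. It is then natural to ask whether one of them is best for everybody.

Meshkati, Poor, Schwartz and Balan \cite[Theorem~2]{MPSB06} answered this question for their power and rate control game (PRCG). They assign to each user a size determined by its quality of service (QoS) requirements. When the sizes sum to less than one and the power limit is large, they exhibit a Pareto-dominant equilibrium. Their proof of dominance has four steps. The equilibria are parametrized by their rate vectors, the coupled equations for the powers are solved for each such vector, the solution is substituted into the utilities, and the resulting expressions are compared as the rates vary. The extended version \cite{MPSB07} and the work on adaptive modulation in \cite{MGPS07} take the same route, and we know of no other published proof.

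Several ingredients are older. The bits-per-joule utility is studied in \cite{GM00}, and its maximization for S-shaped success functions in \cite{Rod03}. The sizes and the associated power formula go back to power control with fixed rates and targets \cite{SKH95}. Comparing two power vectors at the user for which their ratio is extreme is a classical Perron--Frobenius device. Yates \cite{Yates95} uses it to prove that a standard interference function has at most one fixed point, and his framework has been used to prove uniqueness of equilibrium in energy-efficiency games (see for example \cite{ZSBJD}). In a game with pricing, \cite{SMG02} observes that the equilibrium with the smallest powers is the one preferred by every user.

In this work, we apply these last two ideas to the PRCG. Given an arbitrary equilibrium, we look only at the user whose power is smallest relative to the candidate profile. That user's best response shows that nobody transmits with less power than in the candidate, so nobody sees less interference. This replaces the four steps above. The existence of the equilibrium is a direct verification, as in \cite{MPSB06}. We also shorten the single-user analysis by writing the delay in a visibly monotone form, which makes the inverse success function and the auxiliary thresholds $\eta_k$, $\hat\gamma_k$ and $\Omega_k^\infty$ of \cite{MPSB06} unnecessary. We take the model from \cite{MPSB06} and prove everything else that we use.

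Section~\ref{model} sets up the model, and Section~\ref{game} defines the game and finds the best responses. Section~\ref{NE} proves the theorem with the power limit treated as inactive, as it is in \cite{MPSB06}. Section~\ref{limit}, which is not needed for that proof, extends the result to finite power limits. Section~\ref{conclusions} concludes.

\section{System Model}\label{model}

There are $K$ users on a code-division multiple-access (CDMA) uplink with bandwidth $B$ and noise power $\sigma^2>0$. User $k$ has channel gain $h_k>0$, power $p_k$ and rate $R_k$. Its signal-to-interference-plus-noise ratio (SIR) at the matched filter is
\begin{equation}\label{sir}
\gamma_k=\frac{B}{R_k}\,\frac{h_kp_k}{I_k},
\qquad\text{where}\qquad
I_k=\sigma^2+\sum_{j\ne k}h_jp_j .
\end{equation}

A transmission succeeds with probability $f(\gamma_k)$. The function $f$ is increasing, with $f(0)=0$ and $f(\infty)=1$, and continuously differentiable on $(0,\infty)$. It is S-shaped, meaning convex on $[0,a]$ and concave on $[a,\infty)$ for some $a>0$. As in \cite{MPSB06}, the equation $f(\gamma)=\gamma f'(\gamma)$ is taken to have a unique positive solution $\gamma^*$, and we write $f^*=f(\gamma^*)$.\footnote{This is automatic if the convexity and concavity are strict. The function $\psi(\gamma)=\gamma f'(\gamma)-f(\gamma)$ is then positive on $(0,a]$, and $\psi(y)-\psi(x)<x(f'(y)-f'(x))<0$ for $a\le x<y$. It cannot stay positive, because $\psi(\gamma)/\gamma^2$ is the derivative of the positive function $f(\gamma)/\gamma$, which tends to zero at infinity.}

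The function $g(\gamma)=f(\gamma)/\gamma$ has $\gamma^*$ as its only critical point, so it is strictly monotone on either side of $\gamma^*$. It is nondecreasing near zero by convexity, and it is nonnegative with limit zero at infinity. Hence $g$ increases strictly up to $\gamma^*$ and decreases strictly afterwards.

Packets of $M$ bits reach user $k$ in a Poisson stream of rate $\lambda_k$. They are queued, and each is repeated until it succeeds. With $\tau=M/R$, the mean delay of this M/G/1 queue at rate $R$ and SIR $\gamma$ is
\begin{equation}\label{delay}
\bar W_k(R,\gamma)
=\tau\,\frac{1-\lambda_k\tau/2}{f(\gamma)-\lambda_k\tau}
=\frac M2\left(\frac1R+\frac{2-f(\gamma)}{Rf(\gamma)-M\lambda_k}\right)
\end{equation}
if $Rf(\gamma)>M\lambda_k$. Otherwise, and in particular at zero power or zero rate, the delay is infinite. The QoS requirement is $\bar W_k\le D_k$ for a given $D_k>0$.

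The first expression in \eqref{delay} is the one in \cite{MPSB06}. The second shows that the delay, where finite, is continuous, strictly decreasing in $R$ and nonincreasing in $\gamma$. At $\gamma=\gamma^*$ it falls from infinity to zero on $R>M\lambda_k/f^*$, so it equals $D_k$ at exactly one rate $\Omega_k^*$. Thus
\begin{equation}\label{threshold}
\bar W_k(R,\gamma^*)\le D_k\quad\Longleftrightarrow\quad R\ge\Omega_k^* .
\end{equation}
Clearing denominators identifies $\Omega_k^*$ as the larger root of $D_kf^*R^2-M(1+D_k\lambda_k)R+M^2\lambda_k/2$, which is the rate defined in \cite{MPSB06}:
\[
\Omega_k^*=\frac{M}{D_k}\,
\frac{1+D_k\lambda_k+\sqrt{1+D_k^2\lambda_k^2+2(1-f^*)D_k\lambda_k}}{2f^*}.
\]

\section{The Game and Its Best Responses}\label{game}

In the PRCG, user $k$ picks $(p_k,R_k)\in[0,P_{max}]\times[0,B]$, subject to $\bar W_k\le D_k$, to maximize the number of bits it delivers per joule,
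\begin{equation}\label{utility}
u_k=\frac{R_kf(\gamma_k)}{p_k}=\frac{Bh_k}{I_k}\,g(\gamma_k).
\end{equation}
A solution of this problem, with the other users' strategies held fixed, is a best response. A Nash equilibrium is a profile in which every user plays a best response.

We assume throughout that $\Omega_k^*\le B$ for all $k$. This is implicit in the theorem of \cite{MPSB06}, since otherwise $\Omega_k^*$ is not an available rate. In that paper $P_{max}$ is assumed to be large and never restricts a user's choice. Accordingly, until Section~\ref{limit} we allow every finite power, and write $P_{max}=\infty$.

Put $c=Bg(\gamma^*)$. By \eqref{utility},
\begin{equation}\label{bound}
u_k\le \frac{c\,h_k}{I_k},\qquad\text{with equality if and only if }\gamma_k=\gamma^* .
\end{equation}
This gives the description of best responses found in \cite{MPSB06}.

\begin{theorem}\label{br}
If $P_{max}=\infty$ and $\Omega_k^*\le B$, the best responses of user $k$ are the strategies with $\gamma_k=\gamma^*$ and $R_k\ge\Omega_k^*$.
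\end{theorem}

\begin{proof}
The bound in \eqref{bound} does not depend on user $k$'s strategy. By \eqref{threshold}, the strategies that attain it and meet the delay requirement are exactly those stated. There is at least one: take $R_k=\Omega_k^*$ and the power that gives $\gamma_k=\gamma^*$.
\end{proof}

\section{The Pareto-Dominant Nash Equilibrium}\label{NE}

Following \cite{MPSB06}, define the size $\Phi_k^*$ and the power $p_k^*$ of user $k$ by
\begin{equation}\label{star}
\Phi_k^*=\frac{1}{1+\frac{B}{\Omega_k^*\gamma^*}},
\qquad
p_k^*=\frac{\sigma^2}{h_k}\,\frac{\Phi_k^*}{1-\sum_{j=1}^K\Phi_j^*}.
\end{equation}
We write $I_k^*$ and $u_k^*$ for the values of $I_k$ and $u_k$ at the profile $(p^*,\Omega^*)$.

\begin{theorem}[{\cite[Theorem~2]{MPSB06}}]\label{main}
Suppose that $\sum_k\Phi_k^*<1$, that $\Omega_k^*\le B$ for all $k$, and that $P_{max}=\infty$. Then $(p^*,\Omega^*)$ is a Nash equilibrium of the PRCG. It is Pareto-dominant: at any other Nash equilibrium, $u_k\le u_k^*$ for all $k$, and all these inequalities are strict if $K\ge2$.
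\end{theorem}

\begin{proof}
Let $S=\sigma^2/(1-\sum_j\Phi_j^*)>0$. Then $h_kp_k^*=\Phi_k^*S$ and $I_k^*=(1-\Phi_k^*)S$. The ratio of these is $\Omega_k^*\gamma^*/B$, so every SIR equals $\gamma^*$. By Theorem~\ref{br}, the profile is an equilibrium.

Now let $(p,R)$ be any equilibrium, and let user $k$ attain $t=\min_j p_j/p_j^*$. By Theorem~\ref{br}, $R_k\gamma_k\ge\Omega_k^*\gamma^*$. By \eqref{sir}, this says $p_k/I_k\ge p_k^*/I_k^*$, or $I_k\le tI_k^*$. Written out, the last inequality is
\begin{equation}\label{key}
\sum_{j\ne k}h_j\,(p_j-tp_j^*)\ \le\ (t-1)\,\sigma^2 .
\end{equation}
Every term on the left is nonnegative, so $t\ge1$. Hence $p_j\ge p_j^*$ and $I_j\ge I_j^*$ for all $j$, and \eqref{bound} gives
\[
u_j\le\frac{c\,h_j}{I_j}\le\frac{c\,h_j}{I_j^*}=u_j^* .
\]

If $t=1$, then \eqref{key} forces $p=p^*$, and then $R=\Omega^*$ because all SIRs equal $\gamma^*$. Any other equilibrium therefore has $t>1$. For $K\ge2$, this gives $I_j>I_j^*$ and $u_j<u_j^*$ for all $j$.
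\end{proof}

For $K=1$ we always have $I_1=\sigma^2$, so all equilibria have the same utility. For any $K$, substituting $I_k^*=(1-\Phi_k^*)S$ into \eqref{bound} recovers the expression used for admission control in \cite{MPSB06}:
\[
u_k^*=\frac{Bh_kf^*}{\sigma^2\gamma^*}\,\frac{1-\sum_j\Phi_j^*}{1-\Phi_k^*}.
\]
This formula played no part in the proof.

\section{Finite Power Limits}\label{limit}

When $P_{max}$ is finite, a user facing heavy interference may be unable to reach $\gamma^*$ at any rate $R_k\ge\Omega_k^*$. This possibility is noted in \cite[Section~III]{MPSB07}, but the dominance proofs in \cite{MPSB06,MPSB07} compare only equilibria in which all SIRs equal $\gamma^*$. The argument of Section~\ref{NE} extends without any description of the users who are at the limit.

\begin{theorem}\label{finite}
Suppose that $\sum_k\Phi_k^*<1$ and that $\Omega_k^*\le B$ for all $k$. Then the conclusions of Theorem~\ref{main} hold for every $P_{max}>\max_kp_k^*$.
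\end{theorem}

\begin{proof}
The profile $(p^*,\Omega^*)$ is still available and there are fewer deviations from it, so it remains an equilibrium.

We claim that a best response with $p_k<P_{max}$ has $\gamma_k=\gamma^*$, and hence $R_k\ge\Omega_k^*$ by \eqref{threshold}. Suppose that $\gamma_k\ne\gamma^*$. A small change of power that moves the SIR toward $\gamma^*$ respects the power limit and strictly increases \eqref{utility}. To reach a contradiction, it is enough to make this change while keeping the delay at most $D_k$.
\begin{itemize}
\item If $R_k\ge\Omega_k^*$, the delay requirement at rate $R_k$ holds at both $\gamma_k$ and $\gamma^*$. By monotonicity it holds between them.
\item If $R_k<\Omega_k^*\le B$, first multiply $p_k$ and $R_k$ by a common factor slightly above one. The SIR and the utility do not change, and the delay drops strictly below $D_k$. By continuity, a small enough change of power is now allowed.
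\end{itemize}
This proves the claim.

Given an equilibrium, choose $k$ and $t$ as in the proof of Theorem~\ref{main}. If $t\le1$, then $p_k\le p_k^*<P_{max}$, so the claim yields \eqref{key}, which forces $t=1$ and $p=p^*$. The claim then applies to every user and gives $R=\Omega^*$. Thus every other equilibrium has $t>1$, and \eqref{bound} finishes the proof as before.
\end{proof}

\section{Conclusions}\label{conclusions}

We have reproved the equilibrium theorem of \cite{MPSB06} without solving for any equilibrium other than the dominant one. A user's utility is at most a constant divided by the interference it sees, and the best response of a single user shows that no equilibrium has less interference than $(p^*,\Omega^*)$. Under the same conditions on sizes and rates, the conclusion holds for every power limit greater than $\max_kp_k^*$. When there are at least two users, each of them strictly prefers this equilibrium to every other one.

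\end{document}
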